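# Dimension-free robustness of Dirichlet-process-means and the selection of $f$-separable distortion measures

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-means minimizes a sum of squared distances plus a penalty for each cluster, and it is regarded as fragile. It has therefore been generalized to $f$-separable distortion measures, where a concave function $f$ can bound the influence function. We show that in high dimension this picture is reversed. For $n$ data points and a penalty of order $n\sigma^2$, the unmodified objective is an optimal robust estimator up to constants. Every subset with covariance at most $\sigma^2I$ and proportion $\alpha$ has a large cluster centered within $O(\sigma\sqrt{(1-\alpha)/\alpha})$ of its mean, whatever the other points are. The same objective attains the minimax error for heavy-tailed, corrupted samples, and it locates the components of a mixture at the optimal separation among arbitrarily many outliers. A polynomial-time local search has the same guarantees. In contrast, every fixed concave $f$ with bounded influence has a bias that diverges with the dimension, for every penalty. We also give a guarantee for all jointly convex Bregman divergences, with no condition number.

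**Highlights**

- Cluster creation alone makes the DP-means objective optimally robust.
- One penalty serves all outlier proportions, including those above one half.
- The number of clusters is recovered at the optimal separation.
- A fixed concave $f$ is robust in all large dimensions if and only if $\lim_{z\to\infty}f'(z)>0$.

## 1. Introduction

DP-means [1] estimates cluster centers and their number by adding a penalty to the $K$-means objective. Its centers are averages, so it is considered vulnerable to outliers. Kobayashi and Watanabe [2] applied an increasing function $f$ to each distortion and showed that a bounded influence function requires $f'(z)\to0$ as $z\to\infty$. Median-of-means [3] and trimming [4] have been used for the same purpose in related clustering methods.

Two questions were left open in [2]. The first is how general configurations of outliers affect the clustering, given that outliers can also create clusters. The second is how to design $f$ so as to balance robustness and generalization error. An influence function answers neither, because it describes an infinitesimal contamination of one fixed cluster. Hennig [5] showed that estimating the number of mixture components can prevent breakdown in one dimension. In high dimension, however, avoiding breakdown is not enough: even the geometric median has a bias that grows like the square root of the dimension [6].

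Dimension-free guarantees have been obtained by specially designed estimators. For covariance at most $\sigma^2I$ and an outlier proportion $\varepsilon$, the optimal bias is of order $\sigma\sqrt\varepsilon$ [7, 8], and it can be combined with sub-Gaussian sampling error [9, 10]. When the inliers have a small proportion $\alpha$, a list of $O(1/\alpha)$ points can achieve the optimal error $O(\sigma/\sqrt\alpha)$ [11–14].

For mixtures with smallest weight $w_{\min}$, Diakonikolas et al. [15] reach a separation of order $\sigma/\sqrt{w_{\min}}$ when $\varepsilon$ is a small multiple of $w_{\min}$. They also allow different unknown variances. Dmitriev et al. [16] allow any $\varepsilon$ with a short list and obtain finer errors for individual means. Under a covariance bound, their separation is of order $\sigma/w_{\min}^2$.

In this paper, we answer both questions of [2] for linear and concave $f$.

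1. The original objective attains all the optimal rates for mean estimation quoted above, with one penalty that depends only on $n$ and $\sigma$ (Theorems 1 and 3). Up to constants, there is no trade-off between robustness and generalization error.
2. It locates mixture components of weights $w_i,w_j$ at separation of order $\sigma(w_i^{-1/2}+w_j^{-1/2})$, for any $\varepsilon$, with the same order of list size as [16] (Theorem 2). This separation is optimal. Neither the weights, their number nor $\varepsilon$ need be known.
3. A fixed concave $f$ has dimension-free bias exactly when it violates the necessary condition of [2] for bounded influence (Theorems 4 and 5).
4. The guarantee for an arbitrary inlier proportion extends to jointly convex Bregman divergences with absolute constants (Theorem 6).

To our knowledge, these are the first dimension-free robustness guarantees for the DP-means objective. The starting point is that a cluster that cannot be profitably split is resilient in the sense of Steinhardt, Charikar and Valiant [8]. The main difficulty is that outliers may create many clusters and divide the inliers among them. We exclude this by comparing the gain from opening a cluster with the cost of merging two.

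Section 2 fixes notation, and Section 3 constructs the local search. Section 4 analyzes the original objective. Section 5 studies the selection of $f$. Section 6 discusses Bregman divergences, and Section 7 concludes. Constants are not optimized.

## 2. DP-means

Let $x_1,\dots,x_n\in\mathbb R^L$. Let $C_1,\dots,C_K$ be a partition of the indices, with sizes $n_k$, centers $\theta_k$ and labels $c(i)$. The generalized objective of [2] is

$$F_f=\sum_{i=1}^n f\big(d_\phi(x_i,\theta_{c(i)})\big)+f(\lambda)K,\tag{1}$$

where $d_\phi$ is a Bregman divergence and $\lambda>0$. Until Section 6, $d_\phi$ is the squared distance. The choice $f(z)=z$ gives the original objective

$$F=\sum_{i=1}^n\|x_i-\theta_{c(i)}\|^2+\lambda K.\tag{2}$$

Write $\bar x_A$ for the mean of the points indexed by $A$. For any $\theta,u$,

$$\sum_{i\in A}\big(\|x_i-\theta\|^2-\|x_i-u\|^2\big)=|A|\big(\|\bar x_A-\theta\|^2-\|\bar x_A-u\|^2\big).\tag{3}$$

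Thus the best center of a cluster is its mean, and we regard $F$ as a function of the partition.

We call an index set $G$ of size $m$ and mean $\mu=\bar x_G$ a **$\sigma$-group** if

$$\sum_{i\in G}(x_i-\mu)(x_i-\mu)^{\rm T}\preceq\sigma^2mI .$$

Nothing is assumed about the points outside $G$. For $A\subset G$, the Cauchy–Schwarz inequality applied to $A$ and to $G\setminus A$ gives

$$|A|^2\|\bar x_A-\mu\|^2\le\sigma^2m\,\min\{|A|,\,m-|A|\}.\tag{4}$$

## 3. Construction of local search algorithm

### 3.1. Stable partitions

The guarantees will need only local optimality. Let $U\subset\mathbb R^L$ be a set of candidate centers, and write $[t]_+=\max\{t,0\}$. A partition is **$U$-stable** if the following conditions hold.

- **(M)** $n_k\|\theta_k-\theta_l\|^2\ge\lambda/2$ for all $k\ne l$.
- **(A)** $\sum_i\big[\|x_i-\theta_{c(i)}\|^2-\|x_i-u\|^2\big]_+\le2\lambda$ for all $u\in U$.
- **(S)** $\sum_{i\in B}\langle\theta_k-u,x_i-\theta_k\rangle\le\|\theta_k-u\|\sqrt{2\lambda|B|}$ for all $u\in U$, all $k$ and all $B\subset C_k$.
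- **(R)** $\sum_i\big(\|x_i-\theta_{c(i)}\|^2-\min_l\|x_i-\theta_l\|^2\big)\le10^{-4}\lambda$.

They correspond to merging, adding, splitting and reassigning. Such moves are standard in facility location [17], and splits and merges were used for DP-means in [18].

### 3.2. Guarantee of monotonic decrease

**Lemma 1.** *If one of the four conditions fails, an explicit move lowers $F$ by at least $10^{-4}\lambda$. In particular, every minimizer of $F$ is $\mathbb R^L$-stable.*

**Proof.** If (M) fails, assign $C_k$ to $\theta_l$. By (3), this costs less than $\lambda/2$ and saves the penalty $\lambda$.

If (A) fails, move the points with a positive bracket to a new cluster at $u$. This saves more than $2\lambda$ and costs $\lambda$.

If (S) fails, then $|B|\|\bar x_B-\theta_k\|^2>2\lambda$. By (3), making $B$ a new cluster lowers $F$ by more than $\lambda$.

If (R) fails, assign each point to its nearest center. After any move, deleting empty clusters and recomputing the means does not increase $F$. ∎

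### 3.3. Candidate centers and computational time

The candidates come from the subspace isotropic filter of Diakonikolas et al. [14]. Appendix A gives the version that we need and proves the following lemma.

**Lemma 2.** *From the data alone, one can compute in polynomial time a set $U$ of at most $n+Ln^2$ points with the following property. For every $\sigma$ and every $\sigma$-group of size $m$ and mean $\mu$, some $u\in U$ satisfies*

$$r:=\|u-\mu\|\le\sigma\sqrt{13(n-m)/m}.\tag{5}$$

> **Algorithm 1.** Input: $x_1,\dots,x_n$ and $\lambda$.
> 1. Compute the set $U$ of Lemma 2.
> 2. Start from $n$ singleton clusters.
> 3. While the partition is not $U$-stable, apply a move of Lemma 1.

Initially $F=\lambda n$, so there are at most $10^4n$ moves. To check (S), it suffices to sort $C_k$ along $\theta_k-u$ and test the top segments. Hence the algorithm uses polynomially many arithmetic operations and eigendecompositions.

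We call a partition a **solution** if it is a minimizer of $F$ or an output of Algorithm 1. In both cases it is $U$-stable for a set $U$ with property (5). The filter serves only for computation, and the results on minimizers do not use it.

## 4. Analysis of robustness

Unless stated otherwise, we assume in this section that

$$\lambda\ge10^4\sigma^2n.\tag{6}$$

The **principal cluster** of a $\sigma$-group is the cluster whose center is nearest to its mean, with ties broken arbitrarily.

### 4.1. Single group

Fix a solution and a $\sigma$-group $G$, and give its principal cluster the index $0$. Put

$$A_k=G\cap C_k,\qquad a_k=|A_k|,\qquad o_k=n_k-a_k,\qquad D_k=\|\theta_k-\mu\|.$$

Take $u$ as in (5). By (6), $r\le0.0361\sqrt{\lambda/m}$. For $k\neq0$ we have $\|\theta_k-\theta_0\|\le2D_k$, so (M) gives

$$n_kD_k^2\ge\lambda/8\qquad(k\ne0).\tag{7}$$

The next lemma shows that points of $G$ cannot be removed from the principal cluster without a proportional number of other points.

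**Lemma 3.** *For any $\lambda>0$ and any $k$ with $a_k>0$,*

$$D_k\le2r+\|\bar x_{A_k}-\mu\|+\sqrt{2\lambda o_k}/a_k.\tag{8}$$

*Under (6), $a_k\le30\,o_k$ for every $k\ne0$.*

**Proof.** If $\theta_k=u$, then (8) is clear. Otherwise, let $e$ be the unit vector along $\theta_k-u$. Since $\theta_k$ is the mean of $C_k$,

$$\sum_{i\in C_k\setminus A_k}\langle e,x_i-\theta_k\rangle=a_k\langle e,\theta_k-\bar x_{A_k}\rangle\ge a_k\big(\|\theta_k-u\|-\|\bar x_{A_k}-u\|\big).$$

The right side is at least $a_k(D_k-2r-\|\bar x_{A_k}-\mu\|)$. By (S), the left side is at most $\sqrt{2\lambda o_k}$. This proves (8).

Suppose that $k\neq0$ and $a_k>30\,o_k$. By (7), $D_k\sqrt{a_k/\lambda}\ge\sqrt{30/248}>0.347$. By (8), (4) and (6), the same quantity is at most $0.0722+0.01+\sqrt{2/30}<0.341$. This is a contradiction. ∎

**Theorem 1.** *Assume (6). In every solution, the following holds for all $\sigma$-groups simultaneously.*

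1. *The principal cluster satisfies $\|\theta_0-\mu\|<4\sqrt{\lambda/m}$ and $n_0\ge m/128$.*
2. *If $m=(1-\varepsilon)n$ with $\varepsilon\le1/100$, it contains at least $(1-31\varepsilon)n$ points of $G$, and $\|\theta_0-\mu\|\le3\sqrt{\varepsilon\lambda/n}$.*

*Consequently, with $\alpha=m/n$, the principal cluster is among the $128/\alpha$ largest clusters, and*

$$\|\theta_0-\mu\|\le40\sqrt{\frac\lambda n\cdot\frac{1-\alpha}{\alpha}}.\tag{9}$$

**Proof.** Let $\rho=4\sqrt{\lambda/m}$. Call a cluster with $a_k>0$ *far* if $D_k\ge\rho$. Call it *heavy* if $a_kD_k^2\ge16\sigma^2m$, and *light* otherwise.

For a heavy cluster, (4) gives $\|\bar x_{A_k}-\mu\|\le D_k/4$. If it is also far, then $r\le D_k/4$, and (3) gives

$$\sum_{i\in A_k}\big(\|x_i-\theta_k\|^2-\|x_i-u\|^2\big)\ge a_kD_k^2\Big(\frac9{16}-\frac14\Big)\ge\frac{5\lambda a_k}{m}.$$

By (A), the far heavy clusters together contain at most $0.4m$ points of $G$.

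For a light cluster $k\ne0$, (7) gives $a_k\le128\sigma^2mn_k/\lambda$. These numbers sum to at most $0.0128m$. If cluster $0$ is far and light, then $a_0\le\sigma^2m^2/\lambda\le10^{-4}m$.

Therefore, more than half of $G$ lies in clusters with $D_k<\rho$. In particular, $D_0<\rho$. If cluster $0$ is the only such cluster, then $n_0\ge m/2$. If there is another one, (M) gives $4\rho^2n_0\ge\lambda/2$, that is, $n_0\ge m/128$. This proves part 1.

For part 2, Lemma 3 gives $m-a_0\le30\varepsilon n$. Hence $a_0\ge(1-31\varepsilon)n\ge0.69n$. Substituting (4), (5) and $o_0\le\varepsilon n$ into (8) gives

$$D_0\le7.3\,\sigma\sqrt\varepsilon+8\,\sigma\sqrt\varepsilon+2.1\sqrt{\varepsilon\lambda/n}\le3\sqrt{\varepsilon\lambda/n}.$$

Finally, (9) follows from part 2 if $1-\alpha\le1/100$, and from part 1 otherwise. ∎

**Remark 1.** With equality in (6), the error is $O(\sigma\sqrt{(1-\alpha)/\alpha})$, which is optimal. To see this, place $m$ points at the origin and $n-m$ points at one location at distance $\sigma/\sqrt{\alpha(1-\alpha)}$. The first $m$ points and the whole dataset are both $\sigma$-groups, and their means are $\sigma\sqrt{(1-\alpha)/\alpha}$ apart. For small $\alpha$ and high dimension, lists of size $O(1/\alpha)$ cannot improve this order either [12].

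### 4.2. Several groups

**Theorem 2.** *Assume (6). Suppose that the data consist of disjoint $\sigma$-groups $G_1,\dots,G_J$, with sizes $m_j$ and means $\mu_j$, and of $\varepsilon n$ arbitrary outliers, where $0\le\varepsilon<1$. Suppose that*

$$\|\mu_i-\mu_j\|\ge32\sqrt\lambda\,\big(m_i^{-1/2}+m_j^{-1/2}\big)\qquad(i\ne j).\tag{10}$$

*Then every solution has the following properties.*

1. *The principal clusters $C_{k(1)},\dots,C_{k(J)}$ are distinct.*
2. *In every other cluster, the proportion of outliers is at least $1/62$.*
3. *For every $j$, the symmetric difference satisfies $|C_{k(j)}\triangle G_j|\le62\varepsilon n+10^{-5}m_j$.*

**Proof.** Put $\rho_j=4\sqrt{\lambda/m_j}$, $D_{kj}=\|\theta_k-\mu_j\|$ and $a_{kj}=|C_k\cap G_j|$. Call a pair $(k,j)$ *close* if $D_{kj}<8\rho_j$, and *distant* otherwise. By (10), each $k$ belongs to at most one close pair. Theorem 1 gives $D_{k(j),j}<\rho_j$, which proves part 1.

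Call a distant pair with $a_{kj}>0$ *heavy* if $a_{kj}D_{kj}^2\ge16\sigma^2m_j$. By (4), the mean of $C_k\cap G_j$ is then within $D_{kj}/4$ of $\mu_j$. It is therefore at least $3D_{kj}/4$ from $\theta_k$ and at most $3D_{kj}/8$ from $\theta_{k(j)}$. By (3), moving these points to $\theta_{k(j)}$ saves at least $\frac{27}{64}a_{kj}D_{kj}^2$. The sets involved are disjoint, so (R) gives

$$\sum_{(k,j)\ \text{heavy}}a_{kj}D_{kj}^2\le2.4\cdot10^{-4}\lambda.\tag{11}$$

Adding the distant pairs that are not heavy, we obtain for every $k$

$$\sum_{j:\ (k,j)\ \text{distant}}a_{kj}D_{kj}^2\le2.4\cdot10^{-4}\lambda+16\sigma^2n\le\lambda/500.\tag{12}$$

Let $C_k$ be principal for no group. By (7) and (12), the distant groups supply at most $0.016n_k$ of its points. By Lemma 3, a close group supplies at most $\frac{30}{31}n_k$. The remaining points are outliers, and $\frac1{31}-0.016>\frac1{62}$. This proves part 2.

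For $i\ne j$, the pair $(k(j),i)$ is distant, with $D_{k(j),i}\ge8\rho_i+7\rho_j$. By (12), $C_{k(j)}$ contains at most $\lambda/(500\cdot49\rho_j^2)<3\cdot10^{-6}m_j$ points of other groups. By (11) and the definition of heavy pairs, the number of points of $G_j$ in other principal clusters is at most

$$\frac{2.4\cdot10^{-4}\lambda}{64\rho_j^2}+\sum_{i\ne j}\frac{16\sigma^2m_j}{49\rho_i^2}<3\cdot10^{-6}m_j .$$

By part 2, the outliers and the points of non-principal clusters together number at most $62\varepsilon n$. This proves part 3. ∎

The following corollary is immediate from Theorems 1 and 2.

**Corollary 1.** *Let $m_*=\min_jm_j$.*

1. *If $\varepsilon=0$, then $K=J$.*
2. *If $\varepsilon n\le m_*/200$, the principal clusters are exactly the clusters with more than $m_*/2$ points.*
3. *For any $\varepsilon$, at most $J+8000\,\varepsilon n/m_*$ clusters have at least $m_*/128$ points, and they include all principal clusters.*

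**Remark 2.** With equality in (6) and $w_j=m_j/n$, the separation (10) is of order $\sigma(w_i^{-1/2}+w_j^{-1/2})$. This is optimal. Two point masses with weights $w_1\ge w_2$, $w_1+w_2=1$, at distance $\sigma/\sqrt{w_2}$ also form a single $\sigma$-group. At that distance, the data do not determine $J$.

### 4.3. Generalization error

Let $X_1,\dots,X_n$ be independent copies of a random vector with mean $\mu^*$ and covariance $\Sigma\preceq\sigma_0^2I$. For $0<\delta<1$, put

$$s=\operatorname{tr}\Sigma/\sigma_0^2+\ln(2/\delta).$$

Statements of the next type are due to [10], with an additional logarithm, and to [19] at the sub-Gaussian rate. We give a short proof in Appendix B.

**Lemma 4.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, some index set $G_0$ satisfies*

$$n-|G_0|\le Cs,\qquad\sum_{i\in G_0}(X_i-\mu^*)(X_i-\mu^*)^{\rm T}\preceq C\sigma_0^2nI,\qquad\Big\|\sum_{i\in G_0}(X_i-\mu^*)\Big\|\le C\sigma_0\sqrt{ns}.$$

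**Theorem 3.** *There are absolute constants $c,C_1,C_2>0$ with the following property. Let $\lambda=C_1\sigma_0^2n$ and $\varepsilon+s/n\le c$. With probability at least $1-\delta$, for every replacement of at most $\varepsilon n$ sample points and every solution on the modified data, the center $\hat\theta$ of the largest cluster satisfies*

$$\|\hat\theta-\mu^*\|\le C_2\left(\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sigma_0\sqrt{\frac{\ln(2/\delta)}{n}}+\sigma_0\sqrt\varepsilon\right).$$

**Proof.** Let $G$ be $G_0$ without the replaced points. For small $c$, it omits a proportion $\varepsilon'\le\varepsilon+Cs/n\le1/100$ of the data. It is a $\sigma$-group with $\sigma^2=2C\sigma_0^2$. By Lemma 4 and the Cauchy–Schwarz inequality on $G_0\setminus G$,

$$|G|\,\|\bar x_G-\mu^*\|\le C\sigma_0\sqrt{ns}+\sigma_0n\sqrt{C\varepsilon}.$$

Take $C_1=2\cdot10^4C$. By part 2 of Theorem 1, the principal cluster of $G$ is the largest one, and $\|\hat\theta-\bar x_G\|\le3\sigma_0\sqrt{C_1\varepsilon'}$. ∎

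For $\sigma_0^2=\|\Sigma\|$, this is the minimax rate [9]. The penalty depends on neither $\varepsilon$ nor $\delta$.

**Remark 3.** No efficiency is lost on clean data. If the sample covariance $\hat\Sigma$ satisfies $\|\hat\Sigma\|<\lambda/n$, the unique minimizer of $F$ is one cluster centered at the sample mean. Indeed, the between-cluster scatter matrix has rank at most $K-1$ and is dominated by $n\hat\Sigma$. Its trace is therefore less than $(K-1)\lambda$ whenever $K\ge2$.

### 4.4. Discussion on the penalty parameter

The usual iteration [1, 2] opens a cluster only when a single point is farther than $\sqrt\lambda$ from all centers. It need not reach a stable partition. For example, put the inliers at the origin and $\varepsilon n$ outliers at one location at distance $\sqrt\lambda$. The iteration stops at $K=1$ with error $\varepsilon\sqrt\lambda$, which is $\sqrt{\varepsilon n}/3$ times the bound in part 2 of Theorem 1. The vulnerability thus lies in the iteration and not in the objective.

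The penalty can also be chosen from a bound $\varepsilon_0\le1/100$ on the outlier proportion, without knowing $\sigma$. Starting from any value below $10^4\sigma^2n$, double $\lambda$ until some cluster has at least $(1-31\varepsilon_0)n$ points. By Theorem 1, this happens for some $\lambda\le2\cdot10^4\sigma^2n$. Inequalities (4), (5) and (8) then bound the error of that cluster by $O(\sigma\sqrt{\varepsilon_0})$.

## 5. Selection of function $f$

### 5.1. Maximum bias

Let $f$ be concave, nondecreasing, nonconstant and continuous on $[0,\infty)$, and differentiable on $(0,\infty)$. We study the population version of (1),

$$\int f\Big(\min_{\theta\in\Theta}\|x-\theta\|^2\Big)\,dP(x)+\tau|\Theta|,\qquad P=(1-\varepsilon)\gamma+\varepsilon Q.\tag{13}$$

Here $\gamma$ is the standard Gaussian distribution on $\mathbb R^L$, $Q$ is a compactly supported distribution, and $\Theta$ is a nonempty finite set. The parameter $\tau>0$ corresponds to $f(\lambda)/n$. Since $\tau$ is arbitrary, we normalize $f(0)=0$.

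Minimizers exist. Along a minimizing sequence, $|\Theta|$ is bounded, centers escaping to infinity can be discarded, and Fatou's lemma applies. If all centers escape, $\{0\}$ is already a minimizer.

Points are assigned to nearest centers, with ties broken measurably. A cluster is **dominant** if its $P$-mass is at least $2/3$. The **maximum bias** $B_L(f,\tau,\varepsilon)$ is the supremum of the norm of the dominant center, over all $Q$, all minimizers and all such assignments. We set it to $\infty$ if one of these clusterings has no dominant cluster.

### 5.2. Necessary condition for dimension-free bias

For $L\ge4$, put $\kappa_L=\mathbb E f'(\chi^2_{L-2})$. It is finite because $f'$ is nonincreasing and integrable near zero.

**Theorem 4.** *For every such $f$, every $L\ge4$, every $0<\varepsilon\le1/10$ and every $\tau>0$,*

$$\max\{B_L(f,\tau,\varepsilon),\,1\}\ge\frac1{78}\sqrt{\frac{\varepsilon f(1)}{\kappa_L}}.$$

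**Proof.** Let $X\sim\gamma$ and $\theta,u\in\mathbb R^L$. Let $X_\perp$ be the projection of $X$ on an $(L-2)$-dimensional subspace orthogonal to $\theta$ and $u$. By concavity,

$$\big[f(\|X-u\|^2)-f(\|X-\theta\|^2)\big]_+\le f'(\|X_\perp\|^2)\big[\|X-u\|^2-\|X-\theta\|^2\big]_+.$$

The two factors on the right are independent. Hence

$$\mathbb E\big[f(\|X-u\|^2)-f(\|X-\theta\|^2)\big]_+\le\kappa_L\big(\|u\|^2+\|u-\theta\|\big).\tag{14}$$

*Small penalty.* Suppose that $\tau<\varepsilon f(1)/288$. Let $Q$ put mass $1/2$ on each of $\pm v$, where $\|v\|=1/6$. A minimizer has a center at distance less than $1/12$ from $v$. Otherwise, adding $v$ would save at least $\frac\varepsilon2f(1/144)\ge\varepsilon f(1)/288>\tau$. The same holds for $-v$, so there are two distinct centers of norm less than $1/4$.

Every cluster therefore lies in a half-space $\{\|x-\theta\|\le\|x-\theta'\|\}$ with $\theta'\ne\theta$ and $\|\theta'\|<1/4$. This half-space has the form $\{\langle e,x\rangle\ge t\}$, where $\|e\|=1$ and

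$$t=\frac{\|\theta\|^2-\|\theta'\|^2}{2\|\theta-\theta'\|}\ge-\|\theta'\|>-\frac14 .$$

Its Gaussian mass is less than $0.6$, so its $P$-mass is at most $0.64$. There is no dominant cluster, and $B_L=\infty$.

*Large penalty.* Suppose that $\tau\ge\varepsilon f(1)/288$ and that $b=\max\{B_L,1\}$ is finite. Let $Q$ be the point mass at $v$, where $\|v\|=b+2$. Take a minimizer, and let $\theta$ be its dominant center. Then $\|\theta\|\le b$ and $\|\theta-v\|\ge2$.

If some center $\theta'$ is within distance $1$ of $v$, delete $\theta$. The cost of the point mass does not change. By (14) with $u=\theta'$, the Gaussian cost increases by at most $21\kappa_Lb^2$. Hence $\tau\le21\kappa_Lb^2$.

If there is no such center, replace $\theta$ by $v$. This saves at least $\varepsilon f(1)$ on the point mass and, by (14), costs at most $13\kappa_Lb^2$. Hence $\varepsilon f(1)\le13\kappa_Lb^2$.

In both cases, $b^2\ge\varepsilon f(1)/(288\cdot21\,\kappa_L)$, and $288\cdot21<78^2$. ∎

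### 5.3. Sufficient condition for dimension-free bias

**Theorem 5.** *Suppose that $f'(0)<\infty$ and $R:=f'(0)/f'(30L)<\infty$. If $L\ge100R$ and $\varepsilon\le1/(100R)$, then*

$$B_L\big(f,\,100f'(0),\,\varepsilon\big)\le42R\sqrt\varepsilon .$$

The proof is in Appendix C. Both theorems allow $f$ to depend on $L$. They show that the relevant quantity is the ratio between the slope of $f$ near zero and its slope at the typical distortion, which is of order $L$.

**Corollary 2.** *Let $f$ be fixed, with $f'(0)<\infty$, and put $f'(\infty)=\lim_{z\to\infty}f'(z)$.*

1. *If $f'(\infty)=0$, then $\inf_\tau B_L(f,\tau,\varepsilon)\to\infty$ as $L\to\infty$, for every $0<\varepsilon\le1/10$.*
2. *If $f'(\infty)>0$, then one penalty gives bias $O_f(\sqrt\varepsilon)$ for all large $L$ and all sufficiently small $\varepsilon$, uniformly in $L$.*

**Proof.** By dominated convergence, $\kappa_L\to f'(\infty)$, so Theorem 4 gives part 1. In part 2, $R\le f'(0)/f'(\infty)$, so Theorem 5 applies. ∎

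The condition $f'(\infty)=0$ is exactly the necessary condition for bounded influence in [2, Theorem 2]. For a fixed concave $f$, bounded influence and dimension-free bias therefore exclude each other.

### 5.4. Power mean and log-sum-exp

The power mean of [2] has $f'(z)=(z+a)^{\beta-1}$. For $\beta<1$, with $a>0$ if $\beta\le0$, the quantity $\kappa_L$ is of order $L^{\beta-1}$. The log-sum-exp function has $f'(z)=e^{-(1-\beta)z}$, so $\kappa_L=(3-2\beta)^{-(L-2)/2}$ for $\beta<1$. Table 1 lists the consequences.

**Table 1.** Maximum bias at the best penalty, for fixed small $\varepsilon$ and large $L$. Here $\beta<1$, and $c_f>0$ depends only on $f$.

| Function | Influence function | Maximum bias |
|---|---|---|
| linear | unbounded | $\le42\sqrt\varepsilon$ |
| power mean | bounded if $\beta\le1/2$ and $a>0$ | $\ge c_f\sqrt\varepsilon\,L^{(1-\beta)/2}$ |
| log-sum-exp | redescending | $\ge c_f\sqrt\varepsilon\,(3-2\beta)^{L/4}$ |
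| log-sum-exp of $\Vert x-\theta\Vert^2/L$ | redescending | $\le42e^{30(1-\beta)}\sqrt\varepsilon$ |

The experiments in [2] divide the squared distance by $L$. The last row shows that this normalization repairs the log-sum-exp function. It cannot repair the power mean with $a=0$, which is homogeneous.

## 6. Discussion: Bregman divergence

We return to $f(z)=z$ and allow other divergences. Let $\phi$ be twice continuously differentiable on an open convex set $\Omega$ containing the data, with positive definite Hessian. We assume that the variance function $V=(\nabla^2\phi)^{-1}$ is concave in the semidefinite order. For smooth $\phi$, this is equivalent to joint convexity of $d_\phi$ [20]. Examples are the Mahalanobis distance, the generalized Kullback–Leibler divergence, the binomial loss, and the $\alpha$-divergences of [2] with $1\le\alpha\le2$.

We measure the error by

$$H(x,y)=(x-y)^{\rm T}\,V\!\Big(\frac{x+y}2\Big)^{-1}(x-y).$$

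For the Kullback–Leibler divergence, $H(x,y)$ lies between $2$ and $4$ times $\sum_l(\sqrt{x^{(l)}}-\sqrt{y^{(l)}})^2$.

**Theorem 6.** *Let $G$ have size $m$ and mean $\mu$, and suppose that*

$$\sum_{i\in G}(x_i-\mu)(x_i-\mu)^{\rm T}\preceq\sigma^2m\,V(\mu).$$

*If $\lambda\ge10^5\sigma^2n$, every minimizer of $\sum_id_\phi(x_i,\theta_{c(i)})+\lambda K$ has a cluster with*

$$n_k>m/6000\qquad\text{and}\qquad H(\theta_k,\mu)<288\,\lambda/m .$$

The proof is in Appendix D. The hypothesis is the empirical version of the covariance of the exponential family associated with $d_\phi$, with overdispersion $\sigma^2$. The constants depend on neither $\phi$, $L$, nor the distance of the data from the boundary of $\Omega$.

## 7. Conclusion

We showed that the original DP-means objective, with a penalty of order $n\sigma^2$, is optimally robust in every dimension. It handles minority inliers, heavy tails and an unknown number of clusters. We also showed that a concave $f$ destroys this property if it flattens well before the typical distortion is reached. The resulting design rule is to keep $f$ nearly linear on the scale of the data and to let the penalty deal with outliers.

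Some questions remain. Algorithm 1 runs in polynomial time, but not in the linear time of the usual iteration. Theorem 6 concerns exact minimizers only. We have not treated convex $f$ or groups with different unknown variances.

## Appendix A. Proof of Lemma 2

We adapt the filter of [14]. Put all data points in $U$. For each $q=1,\dots,L$, start from weights $w_i=1$ and repeat the following steps while some weight is positive.

1. Compute the weighted mean $\nu$ and the weighted covariance $S$. Let $\eta_1\ge\dots\ge\eta_L$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_l$. Let $\Pi$ be the projection on the span of $v_1,\dots,v_{q-1}$.
2. Add the $n$ points $\Pi x_i+(I-\Pi)\nu$ to $U$. Stop if $\eta_q=0$.
3. Put $z_i=\sum_{l\le q}\langle v_l,x_i-\nu\rangle^2/\eta_l$ and $z_*=\max_{i:w_i>0}z_i$. Replace $w_i$ by $w_i(1-z_i/z_*)$.

Each update sets another weight to zero, so there are at most $n$ rounds for each $q$.

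Fix a $\sigma$-group $G$. Put $\alpha=m/n$, $h=(1-\alpha)/\alpha$ and $q=\max\{1,\lceil4h\rceil\}$, so that $q-1\le4h\le q$. If $q>L$, some $i\in G$ satisfies $\|x_i-\mu\|^2\le\sigma^2L\le4\sigma^2h$, and we are done. Otherwise, consider the run with this $q$.

Let $W=\sum_iw_i$, $W_G=\sum_{i\in G}w_i$ and $g=W_G/m$. Initially,

$$g^2\ge W/n>0.\tag{15}$$

While (15) holds, $W\ge W_G$ gives $g\ge\alpha$. Moreover,

$$t:=(W-W_G)/W_G\le g/\alpha-1\le gh .$$

Let $\nu_G$ be the weighted mean of $G$. The weighted covariance of $G$ is at most $(\sigma^2/g)I$. Decomposing $S$ into parts within and between $G$ and its complement gives

$$(\nu_G-\nu)(\nu_G-\nu)^{\rm T}\preceq tS.\tag{16}$$

Suppose that $\eta_q>4\sigma^2/g$. The weighted average of $z_i$ over all points is $q$. By (16), its weighted average over $G$ is at most $q\sigma^2/(g\eta_q)+t\le q/2$. With $p=q/z_*\le1$, the update multiplies $W$ by $1-p$ and $W_G$ by at least $1-p/2$. Since $(1-p/2)^2\ge1-p$ and $W_G$ stays positive, (15) is preserved.

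Hence the run reaches a round in which (15) holds and $\eta_q\le4\sigma^2/g$. In that round, (16) gives

$$\|(I-\Pi)(\nu_G-\nu)\|^2\le t\eta_q\le4\sigma^2h .$$

We also have $\nu_G-\mu=(gm)^{-1}\sum_{i\in G}(w_i-g)(x_i-\mu)$ and $\sum_{i\in G}(w_i-g)^2\le mg(1-g)$. Therefore,

$$\|\nu_G-\mu\|^2\le\sigma^2(1-g)/g\le\sigma^2h .$$

Finally, some $i\in G$ satisfies $\|\Pi(x_i-\mu)\|^2\le\sigma^2(q-1)\le4\sigma^2h$. The corresponding candidate has squared error at most $4\sigma^2h+(2+1)^2\sigma^2h=13\sigma^2h$. ∎

## Appendix B. Proof of Lemma 4

We follow the truncation and minimax scheme of [9, 10]. Put $y_i=X_i-\mu^*$ and $b^2=s/(n\sigma_0^2)$. Let

$$h_1(t)=\min\{t^2,1\},\qquad h_2(t)=\max\{-1,\min\{t,1\}\}.$$

For $\|v\|\le b$ and $h\in\{h_1,h_2\}$, both $|\mathbb Eh(\langle v,y_1\rangle)|$ and $\mathbb Eh(\langle v,y_1\rangle)^2$ are at most $s/n$. For $h_2$, we use $\mathbb Ey_1=0$ and $|t-h_2(t)|\le t^2$.

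Let $Z=\sup_{\|v\|\le b}\big|\sum_i\big(h(\langle v,y_i\rangle)-\mathbb Eh(\langle v,y_i\rangle)\big)\big|$. Symmetrization and contraction give $\mathbb EZ\le8b\sqrt{n\operatorname{tr}\Sigma}\le8s$.

We use Talagrand's inequality [21, Chapter 12] in the following form. For functions bounded by $1$ with variances at most $s/n$, we have $Z\le C'(\mathbb EZ+s)$ with probability at least $1-e^{-s}$, where $C'$ is absolute. Thus, with probability at least $1-\delta$,

$$\Big|\sum_ih(\langle v,y_i\rangle)\Big|\le C_0s\qquad(\|v\|\le b,\ h\in\{h_1,h_2\})\tag{17}$$

for an absolute constant $C_0$. Since $h_1(pt)\le p^2h_1(t)$ for $p\ge1$, it follows that

$$\sum_ih_1(\langle v,y_i\rangle)\le C_0s\,(1+\|v\|^2/b^2)\qquad\text{for all }v.$$

Let $M\succeq0$ have trace $1$, and average this inequality over $v\sim N(0,b^2M)$. Since $\mathbb E\min\{\chi_1^2,1\}>1/2$, we obtain

$$\min_{w\in[0,1]^n}\sum_i\big(w_ib^2y_i^{\rm T}My_i+1-w_i\big)=\sum_i\min\{b^2y_i^{\rm T}My_i,1\}\le4C_0s .$$

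By the minimax theorem, a single $w$ satisfies $b^2\|\sum_iw_iy_iy_i^{\rm T}\|+\sum_i(1-w_i)\le4C_0s$.

Let $G_0=\{i:w_i\ge1/2\}$. Then $n-|G_0|\le8C_0s$ and $\|\sum_{i\in G_0}y_iy_i^{\rm T}\|\le8C_0\sigma_0^2n$. For $\|v\|=b$, (17) gives

$$\Big|\sum_{i\in G_0}\langle v,y_i\rangle\Big|\le\Big|\sum_ih_2(\langle v,y_i\rangle)\Big|+(n-|G_0|)+\sum_{i\in G_0}\langle v,y_i\rangle^2\le17C_0s .$$

Dividing by $b$ completes the proof. ∎

## Appendix C. Proof of Theorem 5

Normalize $f'(0)=1$, so that $\tau=100$. Take a minimizer with clusters $C_k$ and centers $\theta_k$. Put $D_k=\|\theta_k\|$, and let $\theta_0$ be the center nearest to the origin. On $C_k$, define $w(x)=f'(\|x-\theta_k\|^2)\in[0,1]$, and put

$$a_k=(1-\varepsilon)\int_{C_k}w\,d\gamma,\qquad o_k=\varepsilon\int_{C_k}w\,dQ,\qquad p_k=\varepsilon\int_{C_k}w\,(x-\theta_k)\,dQ .$$

Stationarity of $\theta_k$ gives

$$(1-\varepsilon)\int_{C_k}w\,(\theta_k-x)\,d\gamma=p_k.\tag{18}$$

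**Weighted mass outside $C_0$.** If $o_k>0$, adding the center $\theta_k+p_k/o_k$ saves at least $\|p_k\|^2/o_k$, by the tangent inequality for $f$. Hence $\|p_k\|\le10\sqrt{o_k}$, which also holds if $o_k=0$. By (18) and the Cauchy–Schwarz inequality,

$$a_kD_k\le\sqrt{a_k}+10\sqrt{o_k}.$$

For $k\ne0$, assigning $C_k$ to $\theta_0$ costs at most $(a_k+o_k)\|\theta_k-\theta_0\|^2$, by the tangent inequality and (18). Hence $(a_k+o_k)D_k^2\ge25$.

If $a_k>10o_k$, these two bounds give $\sqrt{25/1.1}\le D_k\sqrt{a_k}\le1+\sqrt{10}$, which is false. Therefore,

$$\sum_{k\ne0}a_k\le10\varepsilon.\tag{19}$$

**Dominance of $C_0$.** By Chebyshev's inequality, the ball $E=\{\|x\|^2\le2L\}$ has $\gamma(E)\ge1-2/L\ge0.98$. Suppose that $D_0\ge4\sqrt L$. Every point of $E$ then has squared distance at least $6L$ from all centers. Adding the origin would save at least

$$0.97\big(f(6L)-f(2L)\big)\ge0.97\cdot4L/R>100,$$

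which is impossible. Hence $D_0<4\sqrt L$.

Put $w_0(x)=f'(\|x-\theta_0\|^2)$. Then $w_0\le w$ everywhere. On $E$ we have $\|x-\theta_0\|^2\le30L$, so $w_0\ge1/R$ there. By (19),

$$b:=(1-\varepsilon)\int_{C_0^c}w_0\,d\gamma\le10\varepsilon .$$

Consequently, $P(C_0^c)\le\varepsilon+0.02+Rb\le0.13$, and $C_0$ is dominant.

**Bias.** Add the integral over $C_0^c$ to (18) with $k=0$. This gives

$$(1-\varepsilon)\Big\|\int w_0\,(\theta_0-x)\,d\gamma\Big\|\le10\sqrt\varepsilon+bD_0+\sqrt b\le13.2\sqrt\varepsilon+\frac{D_0}{10R}.$$

For bounded $h$ and $Y\sim N(\theta,I)$, we have $\mathbb E[h(\|Y\|^2)Y]=\theta\,\mathbb Eh(\chi^2_{L+2}(\|\theta\|^2))$. This standard identity follows by differentiating the Poisson mixture representation of the noncentral chi-square distribution in $\theta$.

The variable $\chi^2_{L+2}(D_0^2)$ has mean at most $17.02L$. By Markov's inequality, it is at most $30L$ with probability at least $0.43$. The left side above is therefore at least $0.42D_0/R$. Thus $0.32D_0/R\le13.2\sqrt\varepsilon$, and $D_0\le42R\sqrt\varepsilon$. ∎

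## Appendix D. Proof of Theorem 6

### D.1. Inequalities for the divergence

Write $\|v\|_z^2=v^{\rm T}V(z)^{-1}v$. Concavity of $V$ gives

$$\|v\|^2_{(1-t)x+ty}\le\|v\|_x^2/(1-t)\qquad(0\le t<1).\tag{20}$$

Put $z_t=y+t(x-y)$. Taylor's formula gives $d_\phi(x,y)=\int_0^1(1-t)\|x-y\|_{z_t}^2\,dt$. Apply (20) to $z_t$, and also to the midpoint $z_{1/2}=(z_t+z_{1-t})/2$. We obtain

$$H(x,y)/4\le d_\phi(x,y)\le\|x-y\|_y^2.\tag{21}$$

We next show that

$$H(x,z)\le18\big(H(x,y)+H(y,z)\big).\tag{22}$$

Let $c=(x+y+z)/3$, $p=(x+z)/2$ and $q=(3x+z)/4$. Since $p=\frac23q+\frac13z$, inequalities (20) and (21) give

$$d_\phi(x,p)\ge\|x-z\|_q^2/16\ge H(x,z)/24 .$$

The same bound holds for $d_\phi(z,p)$. The mean minimizes the sum of divergences [22], so

$$H(x,z)/12\le d_\phi(x,c)+d_\phi(z,c)\le\|x-c\|_c^2+\|z-c\|_c^2 .$$

We have $x-c=\frac23(x-y)+\frac13(y-z)$ and $c-z=\frac13(x-y)+\frac23(y-z)$. By convexity, the right side is at most $\|x-y\|_c^2+\|y-z\|_c^2$. By (20), this is at most $\frac32(H(x,y)+H(y,z))$, which proves (22).

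### D.2. Counting the points of $G$

Identity (3) holds with $d_\phi$ in place of the squared distance [22]. Merging two clusters at the midpoint of their centers cannot lower the objective. By (21), this gives

$$(n_k+n_l)\,H(\theta_k,\theta_l)\ge4\lambda\qquad(k\ne l).\tag{23}$$

Put $A_k=G\cap C_k$, $a_k=|A_k|$ and $H_k=H(\theta_k,\mu)$. For $a_k>0$, inequality (21) and the argument for (4) give $a_kd_\phi(\bar x_{A_k},\mu)\le\sigma^2m$. By (21) and (22),

$$H_k\le72\big(d_\phi(\bar x_{A_k},\theta_k)+d_\phi(\bar x_{A_k},\mu)\big).$$

Moving $A_k$ to a center at $\mu$ therefore saves at least $a_kH_k/72-2\sigma^2m$. Call $k$ *heavy* if $a_k>0$ and $a_kH_k\ge288\sigma^2m$, and *light* otherwise. Moving all heavy sets $A_k$ to one new cluster cannot lower the objective, so

$$\sum_{k\ \text{heavy}}a_kH_k\le144\lambda.\tag{24}$$

Call $k$ *near* if $H_k<288\lambda/m$, and *far* otherwise. Call it *small* if $n_k\le m/6000$. Suppose, contrary to the theorem, that every near cluster is small. We count the points of $G$ in four classes of clusters.

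1. *Near clusters.* For two near clusters, (22) would make the left side of (23) at most $3.456\lambda$. So there is at most one, and it contains at most $m/6000$ points.
2. *Far heavy clusters.* By (24), they contain at most $m/2$ points of $G$.
3. *Far light clusters that are not small.* There are at most $6000n/m$ of them, and each has $a_k\le\sigma^2m^2/\lambda$. They contain at most $0.06m$ points of $G$.
4. *Small light clusters.* Sort them by size into the intervals $(2^{-j-1}m/6000,\,2^{-j}m/6000]$, $j\ge0$. In each interval, set aside one cluster with the least $H_k$. The clusters set aside contain at most $m/3000$ points. Comparing any other cluster with the one set aside in its interval, (22) and (23) give $3n_k\cdot36H_k\ge4\lambda$. Hence $a_k\le7776\,\sigma^2mn_k/\lambda$, and these numbers sum to at most $0.078m$.

The four classes cover all clusters, but they account for fewer than $m$ points of $G$. This is a contradiction. ∎
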